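\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,dsfont}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\ind}{\mathds{1}}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{A short proof of the prior-free regret bound for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Thompson Sampling for the $K$-armed bandit with rewards in $[0,1]$ and an arbitrary prior. \citet{BL13} bounded its Bayesian regret after $n$ rounds by $14\sqrt{nK}$, and \citet{LS19} obtained $\sqrt{2nK}$ through a generalized information ratio. We prove the bound $\sqrt{nK}$ by an induction on $n$ that uses only conditioning and the Cauchy--Schwarz inequality. The proof follows the square root of the posterior probability that a given arm is the best one. Its standard deviation bounds that arm's share of the regret in the first round, and its mean controls the share in the remaining rounds. One more inequality sharpens the bound to $\sqrt{n(K-1)}$, and the same argument covers adversarial bandits.
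\end{abstract}

\section{Introduction}

The Bayesian multi-armed bandit problem is the following. A parameter $\theta$ is drawn from a known prior $\pi$. Given $\theta$, the rewards $X_{i,s} \in [0,1]$, for $i \in [K]$ and $s \geq 1$, are independent, and those of arm $i$ have a common law with mean $\mu_i(\theta)$. In each round $t = 1, \ldots, n$ an agent selects an arm $I_t \in [K]$ on the basis of past observations and of private randomness. The $s$-th selection of arm $i$ reveals $X_{i,s}$. Let $i^*(\theta)$ be an arm with the largest mean, ties being broken by a fixed measurable rule.\footnote{This is also the convention in the proof of \citet{BL13}. It covers uniformly random tie-breaking, since one can append to $\theta$ an independent random ordering of the arms.} The Bayesian regret is
$$\BR_n(\pi) = \E \sum_{t=1}^n \left( \mu_{i^*(\theta)}(\theta) - \mu_{I_t}(\theta) \right),$$
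where the expectation is over all the randomness, including $\theta$. The agent considered here runs Thompson Sampling \citep{Tho33}: in round $t$ it draws a fresh sample $\theta^{(t)}$ from the current posterior and plays $I_t = i^*(\theta^{(t)})$. The prior is unrestricted, so the means of the arms may be dependent.

\medskip

\citet{RVR14} used upper confidence bounds to show that $\BR_n(\pi) = O(\sqrt{nK\log n})$ for every prior. The main theorem of \citet[Theorem 1]{BL13} removes the logarithm: $\BR_n(\pi) \leq 14\sqrt{nK}$. Their proof takes the MOSS index of \citet{AB09} as the confidence bound, imports a deviation inequality from \citet{AB10}, and integrates the deviations on both sides.

A second line of work dispenses with confidence bounds. \citet{RVR16} compared the squared regret of a round with the information gained about the best arm, and a bound on this \emph{information ratio} gave them $\sqrt{nK\log(K)/2}$. \citet{LS19} replaced the entropy by the potential $F(p) = -2\sum_i \sqrt{p_i}$, which is associated with the INF strategy of \citet{AB09}, and obtained $\sqrt{2nK}$. Their argument is written for priors over reward sequences and applies equally in the setting above. It is the simplest earlier proof that we know of, and the closest to ours. It has two parts. Their Theorem 3 turns a bound on a generalized information ratio into a regret bound, by telescoping Bregman divergences along the posterior martingale. Their Lemma 7 bounds this ratio by $\sqrt{K}$, by passing from the regret to Hellinger distances between conditional reward laws, and from a weighted sum of these distances to the Bregman divergence of $F$. Such bounds were later connected to the stability of mirror descent by \citet{ZL19} and \citet{LG20}.

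\medskip

Our main contribution, in Section~\ref{sec:free}, is a proof that needs neither concentration inequalities nor the information ratio. Let $p_i$ be the prior probability that arm $i$ is the best, and let $Q_i$ be the square root of the posterior probability of this event after one round. We show that arm $i$ contributes at most $\sqrt{\Var(Q_i)}$ to the regret of that round. The identity
\begin{equation} \label{eq:pyth}
\Var(Q_i) + (\E Q_i)^2 = p_i
\end{equation}
then closes an induction on the horizon in one line. That line replaces the Bregman divergence, the martingale theorem and the weighting of the arms. It also saves a factor $\sqrt{2}$, because the information ratio and the range of the potential no longer have to be bounded separately. In Section~\ref{sec:dep} we refine the dependence on the prior and deduce a bound for adversarial bandits. That section is not needed for the theorem of Bubeck and Liu. We do not revisit their other results, which assume that the optimal mean is known.

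Several ingredients are borrowed. The use of square roots of posterior probabilities is due to \citet{LS19}, and Step~2 below is a sharper, one-arm form of their Hellinger estimate. The factorization in that step is the classical proof of Le Cam's inequality between the total variation and Hellinger distances \citep[Lemma 2.3]{Tsy09}. The decomposition in Step~1 is that of \citet{RVR16}, and treating the arms one at a time is the idea behind the coordinate entropy of \citet{BS19}. Induction on the horizon over all priors is standard in dynamic programming, and \citet{SV26} use it to count the mistakes of Thompson Sampling with independent arms. What we believe to be new is the combination of the standard deviation bound with \eqref{eq:pyth}, and the resulting constant.

\section{Prior-free regret bound by induction on the horizon} \label{sec:free}

This section contains the whole proof of the main result.

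\begin{theorem} \label{th:free}
Let $\pi$ be any prior over reward distributions in $[0,1]$, and let $p_i = \P(i^*(\theta) = i)$. For every $n \geq 0$, the Bayesian regret of Thompson Sampling satisfies
$$\BR_n(\pi) \;\leq\; \sqrt{n} \, \sum_{i=1}^K \sqrt{p_i} \;\leq\; \sqrt{nK}.$$
\end{theorem}

In particular $\BR_n(\pi) \leq 14\sqrt{nK}$. For $n \geq K \geq 2$, no strategy improves on the order $\sqrt{nK}$ for all priors \citep{ACFS02}.

\begin{proof}
The second inequality is Cauchy--Schwarz. We prove the first in three steps. Write $i^* = i^*(\theta)$ and $X_i = X_{i,1}$, and let
$$Q_i = \sqrt{\P(i^* = i \mid I_1, X_{I_1})}.$$
Then $\E Q_i^2 = p_i$, which is \eqref{eq:pyth}. By the definition of Thompson Sampling, $I_1$ is independent of $(\theta, X_1, \ldots, X_K)$ and $\P(I_1 = i) = p_i$.

\medskip\noindent
\textbf{Step 1: the regret of the first round.} Since $\E(X_i \mid \theta) = \mu_i(\theta)$ and $\ind_{i^* = i} - p_i$ has mean zero,
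$$\BR_1(\pi) = \sum_{i=1}^K \E\left[ (\ind_{i^* = i} - p_i) \, \mu_i(\theta) \right] = \sum_{i=1}^K c_i, \qquad \text{where } c_i = \E\left[ (\ind_{i^* = i} - p_i) \left(X_i - \tfrac12\right) \right].$$

\medskip\noindent
\textbf{Step 2: proof that $c_i^2 \leq \Var(Q_i)$.} If $p_i = 0$ then $c_i = 0$. Otherwise let $\E_i$ and $\Var_i$ denote the expectation and variance given $I_1 = i$. This conditioning does not change the law of $(i^*, X_i)$, and under it $Q_i^2 = \E_i(\ind_{i^* = i} \mid X_i)$. Hence
$$\E_i Q_i^2 = p_i \qquad \text{and} \qquad c_i = \E_i\left[ (Q_i^2 - p_i)\left(X_i - \tfrac12\right) \right].$$
Factor $Q_i^2 - p_i$ as a difference of squares. By $|X_i - \frac12| \leq \frac12$ and Cauchy--Schwarz,
\begin{align*}
c_i^2 &\leq \tfrac14 \, \E_i\left[(Q_i - \sqrt{p_i})^2\right] \, \E_i\left[(Q_i + \sqrt{p_i})^2\right] \\
&= \left(p_i - \sqrt{p_i}\, \E_i Q_i\right)\left(p_i + \sqrt{p_i}\, \E_i Q_i\right) \;=\; p_i \, \Var_i(Q_i).
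\end{align*}
Since $p_i$ is also the probability that $I_1 = i$,
$$p_i \, \Var_i(Q_i) \leq \E\left[ \ind_{I_1 = i} \, (Q_i - \E Q_i)^2 \right] \leq \Var(Q_i).$$

\medskip\noindent
\textbf{Step 3: the induction.} The claim is trivial for $n = 0$. Let $n \geq 1$ and assume that it holds at horizon $n-1$ for every prior. Conditionally on the first round, $\theta$ has the posterior law $\pi'$, and the law of the unrevealed rewards given $\theta$ is unchanged. Rounds $2, \ldots, n$ are therefore a run of Thompson Sampling with prior $\pi'$, under which $i^* = i$ has probability $Q_i^2$. Thus $\BR_n(\pi) = \BR_1(\pi) + \E\, \BR_{n-1}(\pi')$. Bound the first term by Steps 1 and 2 and the second by the induction hypothesis, and then use Cauchy--Schwarz in $\mathbb{R}^2$:
$$\BR_n(\pi) \leq \sum_{i=1}^K \left( \sqrt{\Var(Q_i)} + \sqrt{n-1} \; \E Q_i \right) \leq \sqrt{n} \, \sum_{i=1}^K \sqrt{\Var(Q_i) + (\E Q_i)^2}.$$
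By \eqref{eq:pyth} the right-hand side equals $\sqrt{n} \sum_i \sqrt{p_i}$.
\end{proof}

\section{Prior-dependent regret bound for arbitrary reward sequences} \label{sec:dep}

The proof above does not use the optimality of $i^*$, and it uses the independence of the rewards only to restart the process. We may therefore work in a wider setting, as \citet{LS19} do. An array $(Y_{i,t}) \in [0,1]^{K \times n}$ and an index $i^* \in [K]$ are drawn from an arbitrary known joint law. In round $t$, Thompson Sampling uses fresh randomness to draw $I_t$ from the conditional law of $i^*$ given the past observations, and it then observes $Y_{I_t,t}$. The stochastic problem is the case where $i^* = i^*(\theta)$ and, given $\theta$, the $Y_{i,t}$ are independent with the law of $X_{i,1}$. The next bound improves on Theorem~\ref{th:free}, and it vanishes when $i^*$ is known in advance.

\begin{theorem} \label{th:dep}
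For any joint law of $(Y_{i,t})$ and $i^*$, with $p_i = \P(i^* = i)$, Thompson Sampling satisfies
$$\E \sum_{t=1}^n \left( Y_{i^*,t} - Y_{I_t,t} \right) \;\leq\; \sqrt{n} \, \sum_{i=1}^K \sqrt{p_i(1-p_i)} \;\leq\; \sqrt{n(K-1)}.$$
\end{theorem}

\citet{LL15} found a related dependence on the prior for the non-Bayesian regret, in the case of two arms and two parameter values with bounded likelihood ratios.

Theorem~\ref{th:dep} also bounds the minimax regret of adversarial bandits. For a randomized strategy $\sigma$ and a fixed array $y \in [0,1]^{K \times n}$, let $R_n(\sigma, y) = \max_i \E \sum_{t=1}^n (y_{i,t} - y_{I_t,t})$. The minimax theorem of \citet[Theorem 1]{LS19} states that
$$\inf_\sigma \sup_y R_n(\sigma, y) = \sup_\nu \min_\sigma \int R_n(\sigma, y) \, d\nu(y),$$
where $\nu$ ranges over the finitely supported laws on $[0,1]^{K \times n}$. Applying Theorem~\ref{th:dep} with $i^*$ a maximizer of $\sum_t Y_{i,t}$ shows that the right-hand side is at most $\sqrt{n(K-1)}$. The best earlier bound that we know of for general $n$ and $K$ is $\sqrt{2nK}$. Unlike the result of \citet{LG20} for that constant, ours does not come with an efficient adversarial strategy.

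\begin{proof}
The second inequality is Cauchy--Schwarz, since $\sum_i p_i = 1$ and $\sum_i (1 - p_i) = K-1$. We prove the first by induction on $n$, the case $n = 0$ being trivial. Set $X_i = Y_{i,1}$ and define $Q_i$ and $c_i$ as in Section~\ref{sec:free}. Again $I_1$ is independent of $(i^*, X_1, \ldots, X_K)$ and $\P(I_1 = i) = p_i$. The regret of the first round is therefore $\sum_i c_i$, and Step~2 applies without change to give
$$c_i^2 \leq p_i - (\E Q_i)^2.$$
Let $b_i = \E\big[ Q_i \sqrt{1 - Q_i^2} \big]$. The random vector $\big( Q_i \sqrt{1 - Q_i^2}, \, Q_i^2 \big)$ has mean $(b_i, p_i)$ and Euclidean norm $Q_i$, so Jensen's inequality gives
$$b_i^2 + p_i^2 \leq (\E Q_i)^2.$$
Adding the two displays yields $c_i^2 + b_i^2 \leq p_i(1 - p_i)$. Conditionally on the first round, the remaining rounds are a run of Thompson Sampling for the conditional law of $i^*$ and $(Y_{i,t})_{t \geq 2}$. By the induction hypothesis and Cauchy--Schwarz,
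$$\E \sum_{t=1}^n \left( Y_{i^*,t} - Y_{I_t,t} \right) \leq \sum_{i=1}^K \left( c_i + \sqrt{n-1} \; b_i \right) \leq \sqrt{n} \, \sum_{i=1}^K \sqrt{p_i(1 - p_i)},$$
which completes the induction.
\end{proof}

\end{document}
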